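# A Sharp Lower Bound for Variogram-Based Inference in Hüsler–Reiss Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hüsler–Reiss graphical models are commonly fitted by completing the empirical variogram, which averages $d$ estimators, one rooted at each vertex. This procedure is consistent, and we study how much precision it gives away. For independent observations from the exact Pareto model on a known graph, we compare asymptotic covariances with those of a Gaussian sample of the same size. An explicit estimator meets this benchmark for every graph and parameter. In contrast, on every connected graph the worst-case variance inflation of the completed empirical variogram is of order $d$. Our main result is that no smooth, Fisher consistent combination of the rooted variograms removes the loss. On the periodic square lattice with all edge parameters equal to $16\pi/9$, every such estimator inflates the variance of every smooth functional by at least $d^{2/3-o(1)}$. The exponent is sharp, since suitable weights on the roots keep the inflation below $3d^{2/3}(1+\log d)^2$ for all graphs and parameters.

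## 1 Introduction

Graphical models for multivariate Pareto distributions (Engelke and Hitz, 2020) describe the joint extremes of many variables with few parameters. In the Hüsler–Reiss family, a model on a connected graph $G$ has one free parameter per edge. Hentschel, Engelke and Segers (2025) prove that the edge entries of any variogram matrix have a unique completion with graphical structure $G$, and that completing a consistent estimator preserves consistency.

The usual input to the completion is the empirical variogram (Engelke et al., 2015; Engelke and Volgushev, 2022). For each vertex $k$, it computes a sample variogram from the observations in which component $k$ is extreme, and it then averages over $k$. The completed matrix maximizes a Gaussian surrogate likelihood, which also underlies the work of Röttger et al. (2023) and Améndola et al. (2026). In the simulations of Hentschel et al. (2025, Section S.2.3), with $d=6$ and $d=10$, variogram methods are far faster than exact likelihood methods, while their mean squared errors are larger by factors below 2.4.

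Two questions arise. Does the loss stay moderate in high dimensions, where these methods are needed most? If it does not, can one repair it by reweighting the roots, or by replacing the completion with a better fitting method? We answer both in the negative and determine the order of the loss.

In Section 3 we fix a benchmark, the covariance obtained if each extreme event were worth one Gaussian observation. We show that a closed-form estimator always performs at least this well.

In Section 4 we prove the lower bounds. The completed empirical variogram can miss the benchmark by a factor of order $d$ on any connected graph. On the periodic square lattice with a fixed edge parameter, it misses the benchmark by a power of $d$ whenever the extremal correlation of neighbors exceeds 0.013. When this correlation is about 0.24, every differentiable, Fisher consistent function of the rooted variograms loses a factor $d^{2/3-o(1)}$, in all directions of the parameter space at once.

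In Section 5 we show that no graph or parameter gives a larger exponent. The key step is a reverse second moment inequality for the extremal coefficient.

Variants of the empirical variogram have recently been proposed that use general half-spaces (Hentschel et al., 2026), weights on the observations (Hentschel and Engelke, 2026), or clipped moments (Hu and Segers, 2026). For structured Gaussian copulas, Segers et al. (2014) showed that a Gaussian pseudo-likelihood can be inefficient. We know of no earlier lower bound, growing with the dimension, for estimators built from rooted variograms.

All our results concern exact samples from the limiting model, as in the simulations cited above. The sample size tends to infinity first, and we then study how the asymptotic covariance depends on $d$. Threshold bias and estimation of the margins are not treated.

## 2 Hüsler–Reiss graphical models

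### 2.1 Distributions and completions

Let $V=\{1,\dots,d\}$ with $d\ge2$. Let $\mathcal D_d$ be the set of symmetric $d\times d$ matrices $\Gamma$ with zero diagonal and $x^\top\Gamma x<0$ for all nonzero $x\perp\mathbf 1$. With $\Pi=I-d^{-1}\mathbf 1\mathbf 1^\top$, put $\Sigma=\Pi(-\Gamma/2)\Pi$. The precision matrix is the pseudo-inverse $\Theta=\Sigma^+$.

We consider the Hüsler–Reiss exponent measure $\Lambda$ on $\mathcal L=\{y\in\mathbb R^d:\max_k y_k>0\}$. Its restriction to each set $\{y_k>0\}$ is a probability measure. Under it, $y_k$ is standard exponential and independent of $(y_i-y_k)_{i\ne k}$, which is Gaussian with means $-\Gamma_{ik}/2$ and covariances $(\Gamma_{ik}+\Gamma_{jk}-\Gamma_{ij})/2$.

The extremal coefficient is $\vartheta=\Lambda(\mathcal L)\in[1,d]$, and the Hüsler–Reiss Pareto vector $Y$ has law $\Lambda/\vartheta$. The extremal correlations and their average are

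$$
\chi_{kl}=\Lambda(y_k>0,\ y_l>0)=2-2\Phi\big(\sqrt{\Gamma_{kl}}/2\big),\qquad \bar\chi=d^{-2}\sum_{k,l}\chi_{kl}.
$$

Let $G=(V,E)$ be a connected graph, with each edge listed once. The graphical model $\mathcal M_G$ consists of those $\Gamma\in\mathcal D_d$ for which $\Theta_{ij}=0$ at all distinct non-adjacent $i,j$. For every $\Gamma'\in\mathcal D_d$, exactly one matrix $\mathfrak C_G(\Gamma')\in\mathcal M_G$ agrees with $\Gamma'$ on $E$ (Hentschel et al., 2025, Section 4.2). The edge entries are smooth coordinates on $\mathcal M_G$, so that $\mathfrak C_G$ is smooth; see Section S.1.

### 2.2 Variogram-based estimators

Consider $n$ independent copies of $Y$ with parameter $\Gamma\in\mathcal M_G$. The variogram rooted at $k$ is the matrix $\widehat\Gamma^{(k)}$ whose $(i,j)$ entry is the sample variance of $Y_i-Y_j$ among the observations with $Y_k>0$. The empirical variogram and its completion are

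$$
\widehat\Gamma=d^{-1}\sum_k\widehat\Gamma^{(k)},\qquad \widehat\Gamma^G=\mathfrak C_G(\widehat\Gamma).
$$

Throughout, estimators may be defined arbitrarily on events whose probability tends to zero.

**Definition 2.1.** An estimator $\Psi(\widehat\Gamma^{(1)},\dots,\widehat\Gamma^{(d)})$ is *variogram-based* if $\Psi$ takes values in $\mathcal M_G$, is differentiable at $(\Gamma,\dots,\Gamma)$, and is Fisher consistent, that is,

$$
\Psi(\Gamma',\dots,\Gamma')=\Gamma'\quad\text{for all }\Gamma'\in\mathcal M_G\text{ near }\Gamma.
$$

This class contains $\widehat\Gamma^G$ and the clique-wise variogram estimator of Hentschel et al. (2025). It allows signed weights, weights that vary from entry to entry, and optimally weighted least squares fits to all entries of all rooted variograms. The map $\Psi$ may even be chosen with knowledge of the true $\Gamma$. Estimators that use further statistics of the sample, such as the rooted means or the recent variants cited in Section 1, lie outside the class.

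## 3 A Gaussian benchmark

For an asymptotically normal estimator $\check\Gamma$ with values in $\mathcal M_G$, let $\mathsf V(\check\Gamma)$ be the covariance matrix of the limit of $\sqrt n(\check\Gamma_e-\Gamma_e)_{e\in E}$. By the delta method, this matrix determines the asymptotic variance of every smooth functional, including the entries outside $E$.

The sample variogram of $n$ independent $\mathcal N(0,\Sigma)$ vectors has, on the edges, the asymptotic covariance matrix

$$
\Omega_{ij,kl}=\tfrac12(\Gamma_{il}+\Gamma_{jk}-\Gamma_{ik}-\Gamma_{jl})^2 .
$$

The completion estimator would have this covariance if the surrogate likelihood were the true likelihood of $n$ observations. We write $\preceq$ for the positive semi-definite order.

**Definition 3.1.** The *variance inflation* $\operatorname{VI}(\check\Gamma)$ is the smallest $t$ such that $\mathsf V(\check\Gamma)\preceq t\,\Omega$.

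The benchmark can always be met. Let $K=\arg\max_kY_k$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. Let $\widehat S$ be the sample covariance matrix of $\Pi Y$ and $\widehat C$ the sample cross-covariance matrix of $\mathbf e_K$ and $\Pi Y$, both computed from all $n$ observations. Define

$$
\widetilde\Gamma_{ij}=(\mathbf e_i-\mathbf e_j)^\top\,\widehat S\,(I+\widehat C)^{-1}(\mathbf e_i-\mathbf e_j).
\tag{1}
$$

**Proposition 3.2.** *For every connected $G$ and every $\Gamma\in\mathcal M_G$, the estimator $\widetilde\Gamma^G=\mathfrak C_G(\widetilde\Gamma)$ is consistent and asymptotically normal, with $\mathsf V(\widetilde\Gamma^G)\preceq\Omega$.*

Computing (1) takes $O(nd^2+d^3)$ operations. The formula comes from integration by parts, the idea behind score matching (Hyvärinen, 2005), which de Fondeville and Davison (2018) and Lederer and Oesting (2023) have applied to extremes.

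The matrix $\Omega$ need not be the Cramér–Rao bound. By Proposition 3.2, however, each lower bound below is also a lower bound on the loss relative to the explicit estimator $\widetilde\Gamma^G$.

## 4 Lower bounds

### 4.1 General graphs

We begin with the estimator $\widehat\Gamma^G$, whose worst case has the same order on all graphs.

**Proposition 4.1.** *For every connected graph $G$ on $d$ vertices,*

$$
\frac{4d}{27}\le\sup_{\Gamma\in\mathcal M_G}\operatorname{VI}(\widehat\Gamma^G)\le d .
$$

In the example behind the lower bound, two thirds of the variables are nearly identical, so most roots reuse the same observations. Giving these roots less weight would remove this particular defect. The next example has no such imbalance, because all its vertices are equivalent.

### 4.2 Lattice graphs

For $N\ge3$, let $G$ be the nearest-neighbor graph on $(\mathbb Z/N\mathbb Z)^2$. It has $d=N^2$ vertices and $2d$ edges. Let $L$ be its Laplacian. For a fixed $\gamma>0$, consider the model

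$$
\Theta=cL,\qquad c=\frac{d-1}{2d\gamma}.
\tag{2}
$$

Its variogram is the completion of the constant edge values $\Gamma_e=\gamma$. We write

$$
\gamma=4\pi\beta^2\quad(\beta>0),\qquad \kappa=1-(1-\beta)_+^2 .
$$

**Theorem 4.2.** *In model (2), the following hold as $N\to\infty$. The $o(1)$ terms are bounded by null sequences that depend only on $\beta$.*

*(a) For all $a\in\mathbb R^E$,*

$$
a^\top\mathsf V(\widehat\Gamma^G)\,a=(1+o(1))\,\vartheta\bar\chi\;a^\top\Omega a,
\qquad\text{and}\qquad
\vartheta\bar\chi\ge d^{\,\kappa-\beta^2/2-o(1)} .
$$

*(b) Every variogram-based estimator $\check\Gamma$ satisfies*

$$
\mathsf V(\check\Gamma)\succeq d^{\,\min\{\kappa-\beta^2/2,\;2\kappa-1\}-o(1)}\,\Omega .
$$

*In particular, for $\gamma=16\pi/9$, every variogram-based estimator satisfies*

$$
\mathsf V(\check\Gamma)\succeq d^{2/3-o(1)}\,\Omega\succeq d^{2/3-o(1)}\,\mathsf V(\widetilde\Gamma^G).
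$$

The exponent in (a) is positive for all $0<\gamma<8\pi$. This range includes every extremal correlation between neighbors in $(0.013,1)$. The value $\gamma=16\pi/9$ corresponds to $\beta=2/3$, $\kappa=8/9$ and an extremal correlation of about 0.24.

Since these are matrix inequalities, the loss affects each entry of $\Gamma$, each edge entry of $\Theta$, and each joint tail probability that is smooth in the parameter. The same limits apply if $G$ is replaced by an estimated graph that equals $G$ with probability tending to one.

**Remark 4.3.** Let $\nu$ be the number of positive components of $Y$. Then $\vartheta\bar\chi=\mathbb E\nu^2/(\mathbb E\nu)^2$. The empirical variogram uses each observation $\nu$ times, and this ratio is the design effect of unequal weights from survey sampling (Kish, 1965). Part (b) shows that the imbalance cannot be undone once the data have been reduced to the rooted variograms.

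## 5 Sharpness of the exponent

Let $\mathcal W$ be the simplex of probability vectors on $V$, and set

$$
\rho=\min_{w\in\mathcal W}\sum_{k,l}w_kw_l\,e^{-\Gamma_{kl}/8}.
\tag{3}
$$

Since $\chi_{kl}\le e^{-\Gamma_{kl}/8}$, the Cauchy–Schwarz inequality for $\sum_kw_k1\{y_k>0\}$ gives $\vartheta\rho\ge1$. The following result bounds the gap in this second moment inequality.

**Proposition 5.1.** *For every $\Gamma\in\mathcal D_d$ we have $\vartheta\rho\le d^{2/3}$.*

In information-theoretic terms, $\log\vartheta$ and $-\log\rho$ are the Rényi capacities of orders $\infty$ and $1/2$ of a Gaussian channel with $d$ inputs; see Csiszár (1995) for these notions. Our proof differentiates in the order and applies the logarithmic Sobolev inequality, in the manner of Herbst's argument (Ledoux, 2001, Chapter 5).

The minimizer $w(\Gamma)$ in (3) is unique. It defines the data-driven estimator

$$
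\widehat\Gamma^G_*=\mathfrak C_G\Big(\sum_kw_k(\widehat\Gamma)\,\widehat\Gamma^{(k)}\Big).
$$

**Theorem 5.2.** *For every connected $G$ and every $\Gamma\in\mathcal M_G$, the estimator $\widehat\Gamma^G_*$ is variogram-based and*

$$
\operatorname{VI}(\widehat\Gamma^G_*)\le3\,d^{2/3}(1+\log d)^2 .
$$

Theorems 4.2 and 5.2 together give the following.

**Corollary 5.3.** *As $d\to\infty$ through the perfect squares,*

$$
\sup_{G}\ \sup_{\Gamma\in\mathcal M_G}\ \inf_{\check\Gamma}\ \operatorname{VI}(\check\Gamma)=d^{2/3+o(1)},
$$

*where $G$ ranges over connected graphs on $d$ vertices and $\check\Gamma$ over variogram-based estimators.*

Thus a better use of the rooted variograms reduces the worst-case inflation from order $d$ to $d^{2/3+o(1)}$, and no further. Completing (1) instead reduces it to at most one.

---

# Supplementary Material

## S.1 Background

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. We write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda)$.

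### S.1.1 Gaussian coordinates

Put $p=d-1$ and factor $\Sigma=BB^\top$, where $B\in\mathbb R^{d\times p}$ has rows $v_1^\top,\dots,v_d^\top$. Then $\sum_kv_k=0$, and $b_{ij}=v_i-v_j$ satisfies $|b_{ij}|^2=\Gamma_{ij}$. Let $\phi$ be the standard normal density on $\mathbb R^p$, and put $\phi_k(z)=\phi(z-v_k)$.

The measure $\Lambda$ is the image of Lebesgue measure on $\{(z,t):0<t<\max_k\phi_k(z)\}$ under the bijection

$$
y_k=\log(\phi_k(z)/t),\qquad k\in V.
\tag{S1}
$$

Indeed, on $\{y_k>0\}=\{t<\phi_k(z)\}$, the vector $z-v_k$ is standard normal and $y_k$ is an independent standard exponential variable. Moreover, $y_i-y_k=b_{ik}^\top(z-v_k)-\Gamma_{ik}/2$.

Let $Z$ be the $z$-coordinate of $Y$. Then $Z$ has density $\max_k\phi_k/\vartheta$, the vector $\Pi Y-BZ$ is constant, and

$$
\vartheta=\int\max_k\phi_k,\qquad
\chi_{kl}=\int\min(\phi_k,\phi_l)\le\int\sqrt{\phi_k\phi_l}=e^{-\Gamma_{kl}/8}.
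\tag{S2}
$$

For $a\in\mathbb R^E$, define

$$
L_a=\sum_{ij\in E}a_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad
X_a=B^\top L_aB=\sum_{e\in E}a_eb_eb_e^\top .
$$

The map $a\mapsto X_a$ is injective, because the columns of $B$ span $\mathbf 1^\perp$. Since $\Omega_{ef}=2(b_e^\top b_f)^2$, we have

$$
a^\top\Omega a=2\|X_a\|^2 .
\tag{S3}
$$

In particular, $\Omega$ is positive definite.

For a positive definite $p\times p$ matrix $M$, let $\Delta(M)\in\mathcal D_d$ have entries $b_{ij}^\top Mb_{ij}$. Its precision matrix $\Theta'=(BMB^\top)^+$ satisfies $B^\top\Theta'B=M^{-1}$. Hence $\Delta(M)\in\mathcal M_G$ if and only if $M^{-1}=X_a$ for some $a$. The true parameter corresponds to $M=I$. At this point, the map $a\mapsto(b_e^\top X_a^{-1}b_e)_{e\in E}$ has the invertible Jacobian $-\Omega/2$. The inverse function theorem shows that the edge entries are smooth coordinates on $\mathcal M_G$.

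### S.1.2 Influence functions

For a symmetric $p\times p$ matrix $A$, define

$$
H_A(x)=x^\top Ax-\operatorname{tr}A,\qquad h_k(A)=1\{y_k>0\}\,H_A(z-v_k).
$$

Then $\int h_k(A)\,d\Lambda=0$ and $\int h_k(A)h_k(X)\,d\Lambda=2\langle A,X\rangle$.

**Lemma S.1.** *Let $\check\Gamma$ be variogram-based, $a\in\mathbb R^E$ and $X=X_a$. There are symmetric matrices $A_1,\dots,A_d$ such that*

$$
a^\top\mathsf V(\check\Gamma)a=\vartheta\,\Big\|\sum_kh_k(A_k)\Big\|_\Lambda^2,
\qquad
\sum_k\langle A_k,X\rangle=\|X\|^2 .
$$

*For $\check\Gamma=\mathfrak C_G(\sum_kw_k\widehat\Gamma^{(k)})$ with $w\in\mathcal W$, one can take $A_k=w_kX$.*

*Proof.* We have $\widehat\Gamma^{(k)}=\Delta(\widehat M_k)$, where $\widehat M_k$ is the sample covariance matrix of $Z$ among the observations with $Y_k>0$. This event has probability $1/\vartheta$. Writing $Y^1,\dots,Y^n$ for the sample, we get

$$
\sqrt n\,\langle A,\widehat M_k-I\rangle=\vartheta\,n^{-1/2}\sum_{s=1}^nh_k(A)(Y^s)+o_{\mathbb P}(1).
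$$

Let $(A_1,\dots,A_d)$ be the gradient at $(I,\dots,I)$ of

$$
(M_1,\dots,M_d)\mapsto\sum_ea_e\Psi(\Delta(M_1),\dots,\Delta(M_d))_e .
$$

The delta method gives the variance formula, since $Y$ has law $\Lambda/\vartheta$.

For small $|t|$, the matrix $\Delta((I-tX)^{-1})$ lies in $\mathcal M_G$. Differentiating the Fisher consistency identity along this curve gives

$$
\sum_k\langle A_k,X\rangle=\sum_ea_eb_e^\top Xb_e=\|X\|^2 .
$$

For a weighted completion, the function whose gradient we took equals $\sum_kw_k\langle X,M_k\rangle$, because completion preserves edge entries. ∎

For $k\ne l$, let $u_{kl}=b_{lk}/|b_{lk}|$ and define

$$
\|A\|_{kl}^2=2|Au_{kl}|^2-(u_{kl}^\top Au_{kl})^2 .
$$

This is the contribution to $\|A\|^2$ of the row and column in direction $u_{kl}$. In particular, $\|A\|_{kl}\le\|A\|$.

**Lemma S.2.** *There is a function $\varepsilon$, with $\varepsilon(g)\le2(1+g/8)^2$ and $\varepsilon(g)\to0$ as $g\to0$, such that for $k\neq l$ and symmetric $A,X$,*

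$$
\Big|\int h_k(A)h_l(X)\,d\Lambda-2\chi_{kl}\langle A,X\rangle\Big|
\le2\chi_{kl}\,\varepsilon(\Gamma_{kl})\,\|A\|_{kl}\|X\|_{kl}.
$$

*Proof.* Write $g=\Gamma_{kl}$, $u=u_{kl}$ and $P=I-uu^\top$. On $\{y_k>0,y_l>0\}$, the coordinate $z$ has density $\min(\phi_k,\phi_l)$ with total mass $\chi_{kl}$. After normalization,

$$
z-v_k=t_+u+x,\qquad z-v_l=t_-u+x,\qquad t_\pm=\tau\pm\sqrt g/2 .
$$

Here $x$ is standard normal on $u^\perp$, and $\tau$ is independent of $x$ with density proportional to $\exp(-\tau^2/2-\sqrt g\,|\tau|/2)$. This is the normal density multiplied by a decreasing function of $|\tau|$. Hence $\mathbb E\tau^2\le1$ and $\mathbb E\tau^4\le3$, with equality in the limit $g\to0$.

We decompose

$$
H_A(tu+x)=(u^\top Au)(t^2-1)+2t\,(PAu)^\top x+H_{PAP}(x).
$$

As functions of $x$, the three terms are Hermite polynomials of degrees 0, 1 and 2. Cross terms therefore vanish, and

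$$
\frac1{2\chi_{kl}}\int h_k(A)h_l(X)\,d\Lambda
=\langle A,X\rangle+2c_1(PAu)^\top(PXu)+c_2(u^\top Au)(u^\top Xu),
$$

where

$$
\begin{aligned}
c_1&=\mathbb E[t_+t_-]-1=\mathbb E\tau^2-1-g/4,\\
2c_2&=\mathbb E[(t_+^2-1)(t_-^2-1)]-2
=\mathbb E\tau^4-(2+g/2)\mathbb E\tau^2+g^2/16-g/2-1 .
\end{aligned}
$$

We have $|c_1|\le1+g/4$ and $-3-g\le2c_2\le2+g^2/16$. Thus $\varepsilon=\max(|c_1|,|c_2|)$ has the stated properties. Since $\|A\|_{kl}^2=2|PAu|^2+(u^\top Au)^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

## S.2 Proofs

### S.2.1 Proof of Proposition 3.2

The density of $Z$ is proportional to $e^{-U}$, where $U(z)=\min_k|z-v_k|^2/2$. Almost surely, $\nabla U(Z)=Z-v_K$.

**Lemma S.3.** *Let $f:\mathbb R^p\to\mathbb R^p$ be affine with Jacobian $D$, and put $T=f(Z)^\top\nabla U(Z)-\operatorname{tr}D$. Then*

$$
\mathbb ET=0,\qquad \mathbb ET^2\le\operatorname{tr}(D^2)+\mathbb E|f(Z)|^2 .
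$$

*Proof.* First replace $U$, both in the density and in $T$, by

$$
U_s(z)=|z|^2/2-s^{-1}\log\sum_k\exp\{s(v_k^\top z-|v_k|^2/2)\}.
$$

This function is smooth and satisfies $\nabla^2U_s\preceq I$. Integration by parts gives $\mathbb ET=0$ and

$$
\mathbb ET^2=\mathbb E[f^\top\nabla T]
=\mathbb E[f^\top(\nabla^2U_s)f]+\mathbb E[(Df)^\top\nabla U_s]
\le\mathbb E|f|^2+\operatorname{tr}(D^2).
$$

As $s\to\infty$, we have $U_s\to U$ uniformly and $\nabla U_s\to\nabla U$ almost everywhere. Also $|\nabla U_s(z)|\le|z|+\max_k|v_k|$. The claim follows by dominated convergence. ∎

*Proof of Proposition 3.2.* Let $M=\operatorname{Cov}(Z)$ and $\bar Z=Z-\mathbb EZ$. The first part of Lemma S.3 gives

$$
\mathbb E\nabla U(Z)=0,\qquad \mathbb E[\nabla U(Z)\bar Z^\top]=I .
\tag{S4}
$$

The second part, with $f$ equal to a constant $x$, gives $\mathbb E(x^\top\nabla U)^2\le|x|^2$. Therefore

$$
|x|^2=\mathbb E[(x^\top\nabla U)(x^\top\bar Z)]\le|x|\,(x^\top Mx)^{1/2},
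$$

which means $M\succeq I$.

Let $\widehat M$ be the sample covariance matrix of $Z$, and let $\widehat C_0$ be the sample cross-covariance matrix of $\mathbf e_K$ and $Z$. Then $\widehat S=B\widehat MB^\top$ and $\widehat C=\widehat C_0B^\top$. The matrix $\widehat Q=B^\top\widehat C_0$ is the sample cross-covariance of $v_K$ and $Z$. By (S4), $I+\widehat Q\to M$ in probability. Hence $I+\widehat C$, which has the same determinant, is invertible with probability tending to one, and

$$
\widehat S(I+\widehat C)^{-1}=B\widehat M(I+\widehat Q)^{-1}B^\top .
$$

In particular, $\widetilde\Gamma\to\Gamma$ in probability. For $X=X_a$,

$$
\sum_ea_e(\widetilde\Gamma_e-\Gamma_e)=\operatorname{tr}\big\{X(\widehat M-\widehat Q-I)(I+\widehat Q)^{-1}\big\}.
$$

The matrix $\widehat M-\widehat Q$ is the sample cross-covariance of $\nabla U(Z)$ and $Z$. The last display is therefore asymptotically linear. Its influence function is the variable $T$ of Lemma S.3 with $f(z)=XM^{-1}(z-\mathbb EZ)$. Since $M^{-1}\preceq I$,

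$$
\mathbb ET^2\le\operatorname{tr}(XM^{-1}XM^{-1})+\operatorname{tr}(XM^{-1}X)\le2\|X\|^2=a^\top\Omega a .
$$

Completion is smooth and preserves the edge entries, so the proposition follows. ∎

### S.2.2 Proof of Proposition 4.1

By Lemma S.1 and (S3), for $a\neq0$ and $X=X_a$,

$$
\frac{a^\top\mathsf V(\widehat\Gamma^G)a}{a^\top\Omega a}
=\vartheta\,\frac{\|\bar h\|_\Lambda^2}{2\|X\|^2},
\qquad \bar h=d^{-1}\sum_kh_k(X).
\tag{S5}
$$

The triangle inequality bounds the right-hand side by $\vartheta\le d$.

For the lower bound, choose a spanning tree of $G$ and a subtree with $m=\lceil2d/3\rceil$ vertices. Give the edges of the subtree length $\delta$ and the other tree edges length $1/\delta$. The resulting tree metric is the variogram of a graphical model on the spanning tree (Engelke and Hitz, 2020, Proposition 4), so it belongs to $\mathcal M_G$.

As $\delta\to0$, we have $\Gamma_{kl}\to0$ within the subtree and $\Gamma_{kl}\to\infty$ for all other pairs $k\neq l$. By Lemma S.2 and (S2), uniformly in $X\ne0$,

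$$
\frac{\|\bar h\|_\Lambda^2}{2\|X\|^2}\longrightarrow\frac{m^2+d-m}{d^2}\ge\frac49 .
$$

Apply Bonferroni's inequality to the sets $\{y_k>0\}$ for one vertex of the subtree and all vertices outside it. This gives $\liminf\vartheta\ge d-m+1\ge d/3$. Now use (S5). ∎

### S.2.3 Proof of Theorem 4.2

Throughout this subsection we work in model (2) with fixed $\beta$. The automorphisms of $G$ preserve $\Sigma$ and act transitively on vertices and on edges. From $B^\top\Theta B=I$ we obtain

$$
\sum_{e\in E}b_eb_e^\top=c^{-1}I .
\tag{S6}
$$

Taking traces confirms that $\Gamma_e=\gamma$ on every edge.

Let $\sigma^2$ be the common value of $|v_k|^2=\Sigma_{kk}$. The eigenvalues of $L$ are $4-2\cos\omega_1-2\cos\omega_2$, for $\omega\in(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$. For $\omega\ne0$, their reciprocals equal $|\omega|^{-2}+O(1)$ uniformly. Consequently,

$$
\sigma^2=\frac{\operatorname{tr}L^+}{cd}=\frac1c\Big(\frac{\log N}{2\pi}+O(1)\Big)=2\beta^2\log d+O(1).
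\tag{S7}
$$

The entries of $\Gamma$ are at most $4\sigma^2$, and their average is $2\sigma^2$. Below, $\xi$ and $\xi'$ are independent standard normal vectors in $\mathbb R^p$.

We use the following result of Bolthausen et al. (2001, Theorem 2). Consider the centered Gaussian field on a square of side $N$ in $\mathbb Z^2$ whose covariance is the Green function of simple random walk killed at the boundary. Its maximum, divided by $\log N$, converges in probability to $2\sqrt{2/\pi}$.

**Lemma S.4.** *We have $\bar\chi\ge d^{-\beta^2/2-o(1)}$ and $\vartheta\ge d^{\kappa-o(1)}$.*

*Proof.* The function $g\mapsto2-2\Phi(\sqrt g/2)$ is convex. Jensen's inequality and (S7) give

$$
\bar\chi\ge2-2\Phi(\sigma/\sqrt2)=d^{-\beta^2/2-o(1)}.
$$

Similarly, by (S2),

$$
\vartheta=\mathbb E\max_k e^{v_k^\top\xi-\sigma^2/2}\ge\exp\big(\mathbb E\max_kv_k^\top\xi-\sigma^2/2\big).
\tag{S8}
$$

Let $o$ be the origin of the lattice and $W_k=(v_k-v_o)^\top\xi$. The precision matrix of $(W_k)_{k\ne o}$ is the corresponding principal submatrix of $cL$. Write $W=W'+W''$, where $W''$ is the conditional mean of $W$ given its values on the two coordinate axes. The fields $W'$ and $W''$ are independent and centered.

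The field $W'$ vanishes on the axes. On the remaining square $\{1,\dots,N-1\}^2$, its precision matrix is again the principal submatrix of $cL$. Its covariance is therefore $(4c)^{-1}$ times the Green function above. Conditional Jensen, the inequality $\max_kW'_k\ge0$ and the cited theorem yield

$$
\mathbb E\max_kv_k^\top\xi=\mathbb E\max_kW_k\ge\mathbb E\max_kW'_k
\ge(1-o(1))\sqrt{\frac2{\pi c}}\,\log N=(2\beta-o(1))\log d .
$$

Thus $\vartheta\ge d^{2\beta-\beta^2-o(1)}$, which is the claim for $\beta\le1$.

For $\beta>1$, it suffices to note that $\vartheta$ does not decrease when $\Gamma$ is multiplied by $t>1$. To see this, write $\sqrt t\,\xi\overset d=\xi+\sqrt{t-1}\,\xi'$ in the expression for $\vartheta$ in (S8), and move the expectation over $\xi'$ inside the maximum. ∎

The next lemma controls the error terms of Lemma S.2, uniformly over all directions in the model.

**Lemma S.5.** *For every $X=X_a$,*

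$$
\sum_{k\ne l}\chi_{kl}\|X\|_{kl}^2\le32\,d\bar\chi\,\|X\|^2 .
$$

*Proof.* By (S6), $|\sum_et_eb_e|^2\le c^{-1}\sum_et_e^2$ for all real $t_e$. Hence

$$
|Xu|^2\le c^{-1}\sum_ea_e^2(b_e^\top u)^2 .
$$

By symmetry, $\sum_{k\ne l}\chi_{kl}(b_e^\top u_{kl})^2$ is the same for all $2d$ edges. By (S6), its sum over $e$ is at most $d^2\bar\chi/c$. It follows that

$$
\sum_{k\ne l}\chi_{kl}\|X\|_{kl}^2\le2\sum_{k\ne l}\chi_{kl}|Xu_{kl}|^2\le d\bar\chi\,|a|^2/c^2 .
$$

The nonzero eigenvalues of $\Sigma$ are at least $1/(8c)$, and $L_a\mathbf 1=0$. Therefore

$$
\|X\|^2=\|B^\top L_aB\|^2\ge\frac{\|L_a\|^2}{64c^2}\ge\frac{|a|^2}{32c^2}.
$$

Combining the last two displays proves the lemma. ∎

An estimator might try to exploit these small error terms through large matrices $A_k$ whose contributions cancel. No cancellation is possible on observations with a single extreme component, and these observations carry enough mass. Let $\mathcal L_k^*=\{y_k>0\ge\max_{l\ne k}y_l\}$.

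**Lemma S.6.** *There is $\lambda\ge d^{-o(1)}\vartheta/d$ such that, for all $k$ and all symmetric $A$,*

$$
\int_{\mathcal L_k^*}h_k(A)^2\,d\Lambda\ge\lambda\|A\|^2 .
$$

*Proof.* Put $m(x)=\max_{l\ne k}(b_{lk}^\top x-\Gamma_{kl}/2)$. By (S1), the integral equals

$$
\mathbb E\big[(1-e^{m(\xi)})_+\,H_A(\xi)^2\big].
\tag{S9}
$$

The probability $\mathbb P(m(\xi)\le0)$ is the integral of $\phi_k$ over $\{\phi_k=\max_l\phi_l\}$. By symmetry and (S2), it equals $\vartheta/d$.

We first create a margin. Let $\zeta=2B^\top\Theta\mathbf e_k$. Then $B\zeta=2\Pi\mathbf e_k$, so that $m(x+\zeta)=m(x)-2$. Also $|\zeta|^2=4\Theta_{kk}=16c=O(1)$. Put $p_0=\mathbb P(m(\xi)\le-2)$. For $r>1$, Hölder's inequality gives

$$
\vartheta/d=\mathbb E\big[1\{m(\xi)\le-2\}\,e^{\zeta^\top\xi-|\zeta|^2/2}\big]
\le p_0^{1-1/r}\,e^{(r-1)|\zeta|^2/2}.
$$

Taking $r=\sqrt{\log d}$ and using $\vartheta\ge1$, we obtain $p_0\ge d^{-o(1)}\vartheta/d$.

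Next, let $\delta=(\log d)^{-2}$. We evaluate (S9) with $\xi$ replaced by the standard normal vector $x=\sqrt{1-\delta^2}\,\xi+\delta\xi'$. It satisfies

$$
m(x)\le\sqrt{1-\delta^2}\,m(\xi)+\delta\max_{l\ne k}b_{lk}^\top\xi' .
$$

The event $\mathcal B=\{\delta\max_{l\ne k}b_{lk}^\top\xi'>1/2\}$ has probability at most $d\exp\{-1/(32\delta^2\sigma^2)\}$, which tends to zero by (S7). For large $d$, we have $m(x)\le-1$ on $\{m(\xi)\le-2\}\setminus\mathcal B$.

Given $\xi$, the variable $H_A(x)$ is a quadratic polynomial in $\xi'$ whose Hermite component of degree two is $\delta^2H_A(\xi')$. Its conditional second moment is therefore at least $2\delta^4\|A\|^2$. The $L^4$ norm of a Gaussian polynomial of degree at most two is at most three times its $L^2$ norm (Janson, 1997, Chapter 5). By the Cauchy–Schwarz inequality, for large $d$,

$$
\mathbb E[H_A(x)^21_{\mathcal B^c}\mid\xi]
\ge\big(1-9\,\mathbb P(\mathcal B)^{1/2}\big)\,\mathbb E[H_A(x)^2\mid\xi]\ge\delta^4\|A\|^2 .
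$$

The lemma follows with $\lambda=(1-e^{-1})\delta^4p_0$, which does not depend on $k$ by symmetry. ∎

*Proof of Theorem 4.2.* Fix $a\ne0$, and let $X=X_a$ and $\bar h=d^{-1}\sum_lh_l(X)$. Put $\eta=2(1+\sigma^2/2)^2=O(\log^2d)$, so that $\varepsilon(\Gamma_{kl})\le\eta$ for all $k\ne l$. Lemmas S.2 and S.5 give

$$
\big|\,\|\bar h\|_\Lambda^2-2\bar\chi\|X\|^2\big|\le\frac{32\eta}d\cdot2\bar\chi\|X\|^2 .
\tag{S10}
$$

Together with (S5) and Lemma S.4, this proves (a).

For (b), take $A_1,\dots,A_d$ from Lemma S.1 and put $\psi=\sum_kh_k(A_k)$. The sets $\mathcal L_k^*$ are disjoint, and $\psi=h_k(A_k)$ on $\mathcal L_k^*$. Lemma S.6 therefore implies

$$
\sum_k\|A_k\|^2\le\|\psi\|_\Lambda^2/\lambda .
\tag{S11}
$$

We now test $\psi$ against $\bar h$. Recall that $\sum_l\chi_{kl}=d\bar\chi$ for every $k$, and that $\sum_k\langle A_k,X\rangle=\|X\|^2$. By Lemma S.2, the Cauchy–Schwarz inequality, Lemma S.5 and (S11),

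$$
\begin{aligned}
\Big|\int\psi\bar h\,d\Lambda-2\bar\chi\|X\|^2\Big|
&\le\frac{2\eta}d\sum_{k\ne l}\chi_{kl}\|A_k\|\,\|X\|_{kl}\\
&\le\frac{2\eta}d\Big(d\bar\chi\sum_k\|A_k\|^2\Big)^{1/2}\big(32\,d\bar\chi\|X\|^2\big)^{1/2}\\
&\le12\,\eta\,\bar\chi\,\lambda^{-1/2}\,\|\psi\|_\Lambda\|X\| .
\end{aligned}
$$

For large $d$, (S10) also gives $|\int\psi\bar h\,d\Lambda|\le2\bar\chi^{1/2}\|\psi\|_\Lambda\|X\|$. Combining the two bounds and dividing by $2\bar\chi\|X\|$, we obtain

$$
\|X\|\le\big(\bar\chi^{-1/2}+6\eta\lambda^{-1/2}\big)\|\psi\|_\Lambda .
$$

Hence, by (S3),

$$
a^\top\mathsf V(\check\Gamma)a=\vartheta\|\psi\|_\Lambda^2\ge d^{-o(1)}\min\{\vartheta\bar\chi,\ \vartheta^2/d\}\;a^\top\Omega a .
$$

The factor in front of $a^\top\Omega a$ depends on neither $a$ nor $\check\Gamma$, and Lemma S.4 gives (b).

For $\beta=2/3$, the two exponents in (b) are $2/3$ and $7/9$. Proposition 3.2 then gives the last assertion. ∎

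### S.2.4 Proof of Proposition 5.1

We use the Gaussian logarithmic Sobolev inequality (Gross, 1975). For a smooth positive probability density $q$ and a translate $\varphi$ of $\phi$, it states that

$$
\int q\log(q/\varphi)\le\tfrac12\int q\,|\nabla\log(q/\varphi)|^2 .
\tag{S12}
$$

For $\alpha>0$ and $w\in\mathcal W$, define

$$
F(\alpha,w)=\log\int\Big(\sum_kw_k\phi_k^\alpha\Big)^{1/\alpha},
\qquad
f(\alpha)=\max_{w\in\mathcal W}\frac{F(\alpha,w)}{\alpha-1}.
$$

The integrand is at most $\max_k\phi_k$. Its logarithmic derivative in $\alpha$ is bounded in absolute value by $\alpha^{-1}\max_{k,l}\log(\phi_k/\phi_l)$, which grows at most linearly in $|z|$. Hence $F$ and $\partial_\alpha F$ are jointly continuous. Since $F(1,w)=0$, the ratio $F/(\alpha-1)$ extends jointly continuously to $\alpha=1$. Thus $f$ is continuous on $(0,\infty)$.

**Lemma S.7.** *The function $f$ is non-increasing on $[1/2,\infty)$.*

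*Proof.* By the theorem of Danskin (1967), the right derivative of $f$ at $\alpha\ne1$ is the largest value of $\partial_\alpha\{F/(\alpha-1)\}$ over the maximizers $w$. Fix $\alpha\ge1/2$ with $\alpha\ne1$ and a maximizer $w$. Since $f$ is continuous, it suffices to prove

$$
(\alpha-1)\,\partial_\alpha F\le F .
\tag{S13}
$$

Discard the indices with $w_k=0$. Define a random pair $(J,\Xi)$ by giving $\Xi$ the density $q$ and $J$ the conditional probabilities $\pi_k(\Xi)$, where

$$
q=e^{-F}\Big(\sum_kw_k\phi_k^\alpha\Big)^{1/\alpha},
\qquad
\pi_k=\frac{w_k\phi_k^\alpha}{\sum_lw_l\phi_l^\alpha}.
$$

We have $\partial F/\partial w_k=\mathbb P(J=k)/(\alpha w_k)$. These derivatives are equal at a maximizer, so $\mathbb P(J=k)=w_k$. The conditional density of $\Xi$ given $J=k$ is therefore

$$
q_k=q\pi_k/w_k=\phi_k\,(\phi_k/q)^{\alpha-1}e^{-\alpha F}.
\tag{S14}
$$

Put $\bar v=\sum_k\pi_kv_k$ and

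$$
\ell=\mathbb E\log\frac{\phi_J(\Xi)}{q(\Xi)},\qquad
D=\mathbb E\log\frac{q_J(\Xi)}{\phi_J(\Xi)},\qquad
\mu=\mathbb E|v_J-\bar v(\Xi)|^2 .
$$

Differentiating $F$ and using (S14) give, respectively,

$$
\alpha\,\partial_\alpha F=\ell-F,\qquad \alpha F=(\alpha-1)\ell-D .
\tag{S15}
$$

Direct calculation also gives $\nabla\log q(z)=\bar v(z)-z$ and $\nabla\bar v(z)=\alpha\operatorname{Cov}(v_J\mid\Xi=z)$.

We apply (S12) twice. First, $\nabla\log(q_k/\phi_k)=(\alpha-1)(v_k-\bar v)$. Applying (S12) to each pair $(q_k,\phi_k)$ and averaging yields

$$
D\le\tfrac12(\alpha-1)^2\mu .
\tag{S16}
$$

Second, applying (S12) to $(q,\phi)$ yields $\mathbb E\log(q/\phi)(\Xi)\le\frac12\mathbb E|\bar v|^2$. Integration by parts gives

$$
\mathbb E[v_J^\top\Xi]=\mathbb E[\bar v^\top\Xi]=\mathbb E|\bar v|^2+\mathbb E\operatorname{div}\bar v=\mathbb E|\bar v|^2+\alpha\mu .
$$

Since $\mathbb E|v_J|^2=\mathbb E|\bar v|^2+\mu$, it follows that

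$$
\ell=\mathbb E[v_J^\top\Xi]-\tfrac12\mathbb E|v_J|^2-\mathbb E\log(q/\phi)(\Xi)\ge(\alpha-\tfrac12)\mu .
\tag{S17}
$$

Finally, (S15) implies

$$
\alpha^2\{(\alpha-1)\partial_\alpha F-F\}=(2\alpha-1)D-(\alpha-1)^2\ell .
$$

Because $2\alpha-1\ge0$, the right-hand side is non-positive by (S16) and (S17). This proves (S13). ∎

*Proof of Proposition 5.1.* By (S2), $F(1/2,w)=\log\sum_{k,l}w_kw_le^{-\Gamma_{kl}/8}$, so $f(1/2)=-2\log\rho$. Moreover,

$$
\max_k\phi_k\le d^{2/3}\Big(d^{-1}\sum_k\phi_k^{3/2}\Big)^{2/3}.
$$

Integrating and applying Lemma S.7, we find

$$
\log\vartheta\le\tfrac23\log d+\tfrac12f(3/2)\le\tfrac23\log d+\tfrac12f(1/2)=\tfrac23\log d-\log\rho .\qquad∎
$$

### S.2.5 Proof of Theorem 5.2

By (S2), $(e^{-\Gamma_{kl}/8})_{k,l}$ is the Gram matrix of the linearly independent functions $\sqrt{\phi_k}$, so it is positive definite. The minimizer $w=w(\Gamma)$ in (3) is therefore unique and depends continuously on $\Gamma$.

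For matrices $\Gamma^1,\dots,\Gamma^d$ near $\Gamma$ with average $\Gamma'$,

$$
\sum_kw_k(\Gamma')\Gamma^k=\Gamma+\sum_kw_k(\Gamma')(\Gamma^k-\Gamma).
$$

By continuity of the weights, this map is differentiable at $(\Gamma,\dots,\Gamma)$, with the same derivative as for the fixed weights $w$. It also returns the common value when all its arguments agree. Hence $\widehat\Gamma^G_*$ is variogram-based, and Lemma S.1 applies with $A_k=w_kX$.

Let $R(x)=x(1-\log x)^2$. By Lemma S.2 and (S2), for all $k,l$,

$$
\int h_k(X)h_l(X)\,d\Lambda
\le6\|X\|^2(1+\Gamma_{kl}/8)^2e^{-\Gamma_{kl}/8}
=6\|X\|^2R\big(e^{-\Gamma_{kl}/8}\big).
$$

The function $R$ is concave on $(0,1]$, since $R''(x)=2x^{-1}\log x$. Jensen's inequality with weights $w_kw_l$, together with (S3), gives

$$
a^\top\mathsf V(\widehat\Gamma^G_*)a\le3\,\vartheta\rho\,(1-\log\rho)^2\;a^\top\Omega a .
$$

Finally, $1\ge\rho\ge\sum_kw_k^2\ge1/d$, and $\vartheta\rho\le d^{2/3}$ by Proposition 5.1. ∎
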